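\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\triangleleft$}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Rescaling, restarts and the small eigenvalues\\ of convex quadratic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much coordinate descent on a convex quadratic map can gain from the optimal rescaling of its iterates. On a nearly singular family with smallest eigenvalue $\gamma$, plain coordinate descent needs order $1/\gamma$ matrix-column calls. Rescaling lowers this to exactly order $1/\sqrt{\gamma}$ if the near-kernel is a line, and leaves the worst-case order unchanged otherwise. Restarting the rescaling lowers it to $\CO(\log(1/\gamma))$, for any near-kernel and without knowing it. This follows from either of two general theorems. First, a restarted descent with greedy or random coordinates, storing about $p$ vectors, converges as if the $p$ smallest eigenvalues had been deflated. Second, nested restarts divide the Gauss--Southwell complexity bound by the ratio of every gap of the matrix, up to logarithms, with a bounded number of vectors per gap. For a fixed number of gaps, this last bound is optimal up to logarithms among dimension-free bounds.
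\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Coordinate descent (CD) minimises a convex quadratic map $D$ on $\BR^N$ while reading, at each iteration, one column of the underlying symmetric positive-semidefinite (SPSD) matrix $Q$. Its main weakness is its sensitivity to small eigenvalues. Suppose that $Q$ has unit diagonal and smallest non-zero eigenvalue $\lambda_1$. With the greedy (Gauss--Southwell) rule, the error is reduced by a constant factor within $\CO(\tau_0)$ iterations, where $1/\tau_0$ is the strong-convexity constant for the $\ell^1$ norm \cite{nutini,locatello}; we have $1/\lambda_1\leqslant\tau_0\leqslant N/\lambda_1$. Accelerated variants need $\CO(N/\sqrt{\lambda_1})$ iterations \cite{leesidford,lu}. The conjugate-gradient (CG) method reads $N$ columns per iteration, but pays only logarithmically for an isolated small eigenvalue or for a gap between two clusters \cite{axelsson}. Relaxation methods can be made robust to such gaps when the near-kernel of $Q$ is supplied to them \cite{lwxz,keluo}.

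Building on \cite{hg}, Zverovich, Hutchings and Gauthier \cite{zhg} proposed to apply CD to the relaxed map $R(x)=\min_{s\geqslant0}D(sx)$. They improved the bound on the asymptotic rate by a factor which is large when all the columns of $Q$ are nearly aligned with the right-hand side. They also observed accelerations when this factor is close to $1$, and asked which maps benefit from rescaling, and whether the benefit persists for randomised rules. Rusu \cite{rusu} has since proved a linear convergence bound for a randomised version. In approximation theory, the same iteration is the greedy algorithm with free relaxation \cite{temlyakov} (see also \cite{petrova}), and Kalkreuter \cite{kalkreuter} observed numerically that rescaling can remove the critical slowing down of relaxation methods.

In this work, we show that rescaling, once it is restarted, makes CD almost insensitive to isolated small eigenvalues and to gaps. Our main result is Theorem~\ref{thm:main}. If $Q$ has $m$ gaps of ratios $G_1,\dots,G_m$, in an $\ell^1$ sense defined in Section~\ref{sec:gaps}, then nested alternations between greedy descents on $D$ and on $R$ reduce the error by a constant factor within
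\[
\frac{\tau_0}{G_1\cdots G_m}
\]
column calls, up to $m$ logarithmic factors and a constant depending on $m$. The method stores $\CO(m)$ vectors, and the bound involves neither $N$ nor the multiplicities of the eigenvalues. It is optimal up to logarithms (Theorem~\ref{thm:opt}). We also show that the unrestarted method of \cite{zhg} is governed by the \emph{geometric mean} of the two smallest eigenvalues (Theorems~\ref{thm:gm} and \ref{thm:sing}), and that a restarted method with greedy or random coordinates deflates the $p$ smallest eigenvalues by itself, with no gap assumption (Theorem~\ref{thm:defl}). Table~\ref{tab:sum} specialises these results to nearly singular matrices.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
method & column calls & vectors stored & reference\\
\midrule
CD on $D$ & $\Theta(1/\gamma)$ & $\CO(1)$ & Theorem~\ref{thm:sing}\\
CD on $R$, $p=1$ & $\Theta(1/\sqrt\gamma)$ & $\CO(1)$ & Theorem~\ref{thm:sing}\\
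CD on $R$, $p\geqslant2$ & $\Theta(1/\gamma)$ & $\CO(1)$ & Theorem~\ref{thm:sing}\\
restarts with retention & $\CO(\log(1/\gamma))$ & $\CO(p)$ & Theorem~\ref{thm:defl}\\
alternation of $D$ and $R$ & $\CO(\log(1/\gamma))$ & $\CO(1)$ & Corollary~\ref{cor:sing}\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of reaching $D(x)\leqslant D(0)/4$ for $Q=(1-\gamma)Q_0+\gamma I$ as $\gamma\to0$, where $Q_0$ is fixed, of rank at least $2$, with a kernel of dimension $p\geqslant1$.}
\label{tab:sum}
\end{table}

Two ideas are borrowed from other settings. The retention of slowly converging corrections underlies adaptive multigrid \cite{brezina} and augmented Krylov methods \cite{baker}. A recursion over scales, with a cost given by a product of condition numbers, was introduced by Kelner et al.\ \cite{kelner}, whose methods use full gradients or unbiased estimates of them. A greedy step is nonlinear and biased, and it mixes the eigenspaces of $Q$, so that polynomial arguments do not apply; with variable directions, even CG-type recurrences can be as slow as steepest descent \cite{knyazev}. We rely instead on the fact that the gain of an optimally rescaled correction equals its squared norm.

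Section~\ref{sec:frame} fixes the setting. Rescaling without restarts is analysed in Section~\ref{sec:norestart}, restarts are introduced in Section~\ref{sec:restart}, and the main theorem is proved in Section~\ref{sec:gaps}. Section~\ref{sec:disc} discusses the scope of the results.

\section{Framework and notations}\label{sec:frame}

We write $[N]=\{1,\dots,N\}$ and denote by $\{e_i\}_{i\in[N]}$ the canonical basis of $\BR^N$. The usual norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letter $C$ stands for absolute constants, and $C_m$ for constants depending only on $m$. Arithmetic is exact.

\paragraph{\normalfont\itshape Quadratic map and RKHS.}
Let $Q\in\BR^{N\times N}$ be SPSD, with non-zero eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_d$. After a diagonal change of variables, we assume that $Q_{i,i}=1$, $i\in[N]$. The related reproducing kernel Hilbert space (RKHS) is the range $\CH$ of $Q$, with inner product $\ip{h}{f}=h^TQ^\dag f$ and norm $\|\cdot\|$. Distances, angles and projections refer to this structure unless otherwise stated. The columns $q_i=Qe_i$ verify $\|q_i\|=1$ and $\ip{h}{q_i}=h_i$. For a non-zero $c\in\CH$, we set
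\[
D(x)=\|c-Qx\|^2\quad\text{and}\quad R(x)=\min_{s\geqslant0}D(sx),\qquad x\in\BR^N,
\]
and we call $r=c-Qx$ the \emph{residual}.

\paragraph{\normalfont\itshape Gains and rescaling.}
We describe the algorithms in $\CH$. Each correction $h=Qu$ is stored together with $u$, so that $\ip{r}{h}=r^Tu$ is available without $Q^\dag$. The \emph{gain} of $h$ at $r$ is $\|r\|^2-\|r-h\|^2=2\ip{r}{h}-\|h\|^2$. If $\ip{r}{h}>0$, the multiple of $h$ with the largest gain is its \emph{optimal rescaling} $\ip{r}{h}h/\|h\|^2$. We say that $h$ is \emph{optimally rescaled} for $r$ if $\ip{r-h}{h}=0$; in this case,
\begin{equation}\label{eq:key}
\|r\|^2-\|r-h\|^2=\ip{r}{h}=\|h\|^2 .
\end{equation}

\paragraph{\normalfont\itshape Rules and steps.}
At a residual $r$, the \emph{greedy rule} selects $i\in\arg\max_j|r_j|$; this is the $\CH$ rule of \cite{zhg}. We then set $g(r)=\|r\|_\infty^2$ and $\nu=1$. The \emph{uniform rule} draws $i$ uniformly in $[N]$, and we then set $g(r)=\|r\|_2^2/N$ and $\nu=N$. In both cases, $g(r)=\mathbb{E}(r_i^2)\leqslant\|r\|^2$. For the greedy rule, the bounds stated below in expectation are deterministic.

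A \emph{plain step} replaces $r$ by $r-r_iq_i$. A \emph{rescaled step} from $h=Qx$ selects $i$ at $r=c-h$, and replaces $h$ by the projection of $c$ onto $\vspan\{h,q_i\}$. By \cite[Theorem~3.2]{zhg}, this is the optimally rescaled iterate of an exact CD on $R$. Both steps use one column and gain at least $r_i^2$.

\paragraph{\normalfont\itshape Relaxation times.}
For $0\leqslant p<d$, let $\tau_p$ be the smallest $\tau$ for which some subspace $\CK\subset\CH$ of dimension $p$ verifies
\begin{equation}\label{eq:tau}
\dist(h,\CK)^2\leqslant\tau\,g(h),\qquad h\in\CH .
\end{equation}
The sequence $\tau_p$ is non-increasing. Taking for $\CK$ the span of the first $p$ eigenvectors, we see that $1\leqslant\tau_p\leqslant N/\lambda_{p+1}$ for both rules. The next lemma allows us to treat the two rules together; it also applies conditionally, from any stopping time.

\begin{lemma}\label{lem:cross}
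Consider a sequence of steps, each gaining at least $r_i^2$, and a stopping time $T$. Let $\eta,w>0$. Assume that before each of the first $T$ steps, $g(r)\geqslant\eta$ and the accumulated gain is at most $w$. Then $\mathbb{E}(T)\leqslant 2w/\eta+2\nu$.
\end{lemma}

\begin{proof}
At each step, set $X=\min\{r_i^2,w\}$. The conditional expectation of $X$ equals $g(r)$ if $\|r\|_\infty^2\leqslant w$, and is at least $w/\nu$ otherwise. The sum of the first $T$ variables $X$ is at most $2w$, so that $\mathbb{E}(T)\min\{\eta,w/\nu\}\leqslant2w$.
\end{proof}

\section{Rescaling without restarts}\label{sec:norestart}

By Lemma~\ref{lem:cross}, plain and rescaled steps both reach $D\leqslant D(0)/4$ within $8\tau_0+2\nu$ iterations. For rescaled steps, $\tau_0$ can be replaced by a geometric mean.

\begin{theorem}\label{thm:gm}
Assume that $d\geqslant2$. For both rules, and from any optimally rescaled initial vector (including $0$), the expected number of rescaled steps needed to reach $D\leqslant D(0)/4$ is at most
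\[
C\big(\sqrt{\tau_0\tau_1}+\nu\log(2\tau_0/\tau_1)\big),\qquad\text{where }\sqrt{\tau_0\tau_1}\leqslant N/\sqrt{\lambda_1\lambda_2}.
\]
\end{theorem}

\begin{proof}
Assume that $\|c\|=1$. Let $\CK$ be a line verifying \eqref{eq:tau} with $\tau=\tau_1$, and let $\theta\in[0,\pi/2]$ be its angle with $c$. Write $\|r\|=\cos\varphi$, so that $\varphi\in[0,\pi/2]$ is non-decreasing along the iterations. Optimal rescaling gives $\ip{r}{c}=\|r\|^2$; hence, the angle between $r$ and $c$ is exactly $\varphi$. By the triangle inequality for angles between lines, the angle between $r$ and $\CK$ is at least $|\varphi-\theta|$, and so
\begin{equation}\label{eq:lat}
g(r)\geqslant\|r\|^2\max\Big\{\frac1{\tau_0},\frac{\sin^2(\varphi-\theta)}{\tau_1}\Big\}.
\end{equation}

Set $\delta=\sqrt{\tau_1/\tau_0}$. We partition $[0,\pi/2]$ into the interval $\{|\varphi-\theta|\leqslant\delta\}$, of index $0$, and for each index $1\leqslant j\leqslant\lceil\log_2(2/\delta)\rceil$, the at most two intervals forming $\{2^{j-1}\delta<|\varphi-\theta|\leqslant2^j\delta\}$. On an interval of index $j$, $\cos^2\varphi$ varies by at most $2^{j+1}\delta$, and \eqref{eq:lat} gives $g(r)\geqslant4^j/(40\tau_0)$ as long as $\|r\|^2>1/4$. By Lemma~\ref{lem:cross}, the expected number of steps taken from this interval is at most $160\cdot2^{-j}\delta\tau_0+2\nu$. We conclude by summing over the intervals.
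\end{proof}

\begin{remark}\label{rem:simple}
Inequality \eqref{eq:lat} only uses the optimality of the scale, and it holds for any line $\CK$ and any $\tau$ verifying \eqref{eq:tau}. It thus also covers the best-improvement rule and the simple rescaling of \cite{zhg}, and with the greedy rule, it bounds the asymptotic convergence factor by $1-\cos^2(\theta)/\tau$. Take $N=2$, $Q_{1,2}=\varrho\in(0,1)$, and let $c$ be an eigenvector for $\lambda_1$. This factor is then at most $1/2$, whereas that of plain CD is $\varrho^2$. Simple rescaling can therefore change the asymptotic rate, contrary to what is suggested in \cite[Remark~4.4]{zhg}. \fin
\end{remark}

We now show that Theorem~\ref{thm:gm} is sharp. Fix an SPSD matrix $Q_0$ with unit diagonal, rank at least $2$ and kernel $\CK\neq\{0\}$, and consider the \emph{nearly singular family}
\begin{equation}\label{eq:family}
Q=(1-\gamma)Q_0+\gamma I,\qquad \gamma\to0^+ .
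\end{equation}
Let $T_D$ and $T_R$ be the worst-case expected numbers of plain and rescaled steps needed to reach $D\leqslant D(0)/4$. For $T_D$, the initial vector is $0$ and the supremum is over $c$. For $T_R$, the supremum is over $c$ and over the optimally rescaled initial vectors $h$ such that $\|h\|\geqslant\|c\|_\infty$, which is the initialisation condition of \cite{zhg}.

\begin{theorem}\label{thm:sing}
For both rules, with constants depending on $Q_0$, we have $T_D=\Theta(1/\gamma)$ and
\[
T_R=\begin{cases}\Theta(1/\sqrt\gamma)&\text{if }\dim\CK=1,\\ \Theta(1/\gamma)&\text{if }\dim\CK\geqslant2.\end{cases}
\]
The lower bounds hold for every sequence of coordinates.
\end{theorem}

\begin{proof}
We have $\tau_0\leqslant N/\gamma$, and $\tau_1=\CO(1)$ if $\dim\CK=1$, so that the upper bounds follow from Lemma~\ref{lem:cross} and Theorem~\ref{thm:gm}. Let $P$ be the projection onto the eigenspace $\CK$; we have $\|Pq_i\|^2=\gamma\|Pe_i\|_2^2\leqslant\gamma$.

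For $T_D$, take a unit vector $c\in\CK$. The step sizes $t_j$ verify $\sum_jt_j^2\leqslant1$, so that after $k$ steps, $\|r\|\geqslant\|Pr\|\geqslant1-\sqrt{\gamma k}$. Hence $T_D\geqslant1/(4\gamma)$.

For $T_R$, take $c=f+w$ and $h^{(0)}=f$, where $f$ and $w$ are orthonormal and $w\in\CK$. If $\dim\CK\geqslant2$, we choose $f\in\CK$. Otherwise, we choose $f$ in a plane orthogonal to $\CK$, at an angle of at least $\pi/(2N)$ from the lines spanned by the projections of the $q_i$ onto this plane; then $\|f\|_\infty\leqslant\cos(\pi/(2N))$. In both cases, $\|c\|_\infty\leqslant1-\omega$ for small $\gamma$, where $\omega>0$ depends only on $N$. The initial vector is thus admissible, its error is $1$, and $D(0)/4=1/2$.

Let $\Delta_k$ be the gain of the step from $h^{(k)}$, and set $z_k=h^{(k)}/\|h^{(k)}\|$. By \eqref{eq:key}, $\ip{c}{z_k}=\|h^{(k)}\|\geqslant1$, so that $\|z_k\pm q_i\|\geqslant\omega/\sqrt2$ for all $i$. Since $\|h^{(k+1)}-h^{(k)}\|^2=\Delta_k$, there is a constant $A$, depending only on $N$, such that
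\begin{equation}\label{eq:coef}
h^{(k+1)}-h^{(k)}=s_kz_k+t_kq_i,\qquad |s_k|,|t_k|\leqslant A\sqrt{\Delta_k}.
\end{equation}

Assume that $\dim\CK=1$, and set $y_k=\ip{h^{(k)}}{w}$. From $\|c-h^{(k)}\|^2\geqslant(1-y_k)^2$, we get $\sum_{j<k}\Delta_j\leqslant2y_k$. In particular $y_k\geqslant0$, and the target requires $y_k\geqslant1/4$. By \eqref{eq:coef}, $y_{j+1}-y_j\leqslant A\sqrt{\Delta_j}\,(y_j+\sqrt\gamma)$, and $y_0=0$. If $k$ is the first index such that $y_k\geqslant\sqrt\gamma$, then
\[
y_k\leqslant2A\sqrt\gamma\sum_{j<k}\sqrt{\Delta_j}\leqslant2A\sqrt{2\gamma ky_k},
\]
so that $k\geqslant1/(8A^2\sqrt\gamma)$.

Assume that $\dim\CK\geqslant2$. As $c\in\CK$, we have $\|Ph^{(k)}\|\geqslant\ip{c}{h^{(k)}}/\|c\|\geqslant1/\sqrt2$. By \eqref{eq:coef}, the sine of the angle between the lines spanned by $Ph^{(k)}$ and $Ph^{(k+1)}$ is at most $A\sqrt{2\gamma\Delta_k}$. Since $\sum_j\Delta_j\leqslant1$, this line turns by $\CO(\sqrt{\gamma k})$ in $k$ steps. Its angle with $c$ is initially $\pi/4$, and is at most $\pi/6$ once $\|c-h^{(k)}\|\leqslant\|c\|/2$. Hence $k=\Omega(1/\gamma)$.
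\end{proof}

\section{Restarts and the smallest eigenvalues}\label{sec:restart}

The map $R$ depends on the choice of an origin. A \emph{restart} moves this origin to the current iterate; equivalently, the current residual becomes the right-hand side. The following method has a single parameter $M$. It starts from $r=c$ and $\CS=\{0\}$, and repeats the following \emph{run} while $r\neq0$.
\begin{enumerate}
\item Set $\bar c=r$ and $h=0$.
\item While $g(\bar c-h)>\max\{g(\bar c)/2,\|h\|^2/M\}$, select $i$ at $\bar c-h$, and replace $h$ by the projection of $\bar c$ onto $\CS+\vspan\{h,q_i\}$.
\item If $\|h\|^2\geqslant Mg(\bar c)/2$, \emph{retain} $h$, that is, replace $\CS$ by $\CS+\vspan\{h\}$. In all cases, set $r=\bar c-h$.
\end{enumerate}
A step uses one column and $\CO(N(1+\dim\CS))$ operations. As long as $\CS=\{0\}$, it is a rescaled step.

\begin{theorem}\label{thm:defl}
Let $0\leqslant p<d$ be such that $M\geqslant64\tau_p$. For both rules, the method retains at most $10p/9$ vectors. For $\varepsilon\in(0,1)$, the expected number of steps needed to reach $D\leqslant\varepsilon D(0)$ is at most
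\[
C(M+\nu)\big((p+1)\log(2\tau_0)+\log(1/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
The residual $\bar c-h$ is always orthogonal to $\CS$ and to $h$. By induction, $\bar c$ is orthogonal to $\CS$ during each run, and hence so is $h$. The retained vectors are thus mutually orthogonal, and by \eqref{eq:key}, the gain accumulated during a run is $\|h\|^2$.

Let $\CK$ be a subspace of dimension $p$ verifying \eqref{eq:tau} with $\tau=\tau_p$, and let $P$ be the projection onto $\CK$. If $h=\bar c-r$ is retained, then $g(\bar c)\leqslant2\|h\|^2/M$ and $g(r)\leqslant\|h\|^2/M$, so that
\[
\dist(h,\CK)\leqslant\dist(\bar c,\CK)+\dist(r,\CK)\leqslant\frac{1+\sqrt2}{8}\|h\| .
\]
Hence $\|Ph\|^2\geqslant\frac9{10}\|h\|^2$. The trace of $P$ being $p$, at most $L=10p/9$ vectors are retained.

A run without retention ends with $g(r)\leqslant g(\bar c)/2$, and every run ends with $g(r)\leqslant\|r\|^2\leqslant\|\bar c\|^2\leqslant\tau_0g(\bar c)$. After $J$ runs, we therefore have
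\[
\|r\|^2\leqslant\tau_0g(r)\leqslant(2\tau_0)^{L+1}2^{-J}\|c\|^2,
\]
and $J=\lceil(L+1)\log_2(2\tau_0)+\log_2(1/\varepsilon)\rceil$ runs suffice.

It remains to count the steps. In each run, those taken while $\|h\|^2<Mg(\bar c)/2$ start from residuals such that $g>g(\bar c)/2$. By Lemma~\ref{lem:cross}, their expected number is at most $2(M+\nu)$. Beyond this threshold, we have $g>E/M$ while $\|h\|^2\in[E,2E)$, so that each such range also costs at most $2(M+\nu)$ steps in expectation. As $\|h\|^2\leqslant\tau_0g(\bar c)$, a run meets at most $\log_2(2\tau_0)$ consecutive ranges. A run which reaches the threshold ends with a retention, so there are at most $L$ such runs. The expected total is at most $2(M+\nu)(J+L\log_2(2\tau_0))$.
\end{proof}

With $M=64N/\lambda_{p+1}$, the cost per digit is $\CO(N/\lambda_{p+1}+\nu)$, as if the first $p$ eigenvectors had been supplied and deflated. The eigenvalues $\lambda_1,\dots,\lambda_p$ only enter through an additive logarithmic term.

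\section{Nested restarts and gaps}\label{sec:gaps}

The storage and the cost in Theorem~\ref{thm:defl} grow with the number of small eigenvalues. We now remove this dependence. In this section, the rule is greedy, so that $\tau_0=\max_{h\neq0}\|h\|^2/\|h\|_\infty^2$.

\subsection{Main result}

The dual of $\|\cdot\|_\infty$ on $\CH$ is the norm $\|h\|_*=\min\{\|x\|_1\,|\,Qx=h\}$, and by duality, $\|h\|_*^2\leqslant\tau_0\|h\|^2$. We say that a pair $(a,b)$, with $a\geqslant1$ and $b\geqslant4a$, is a \emph{gap} of $Q$, of ratio $b/a$, if for all $h\in\CH$,
\begin{equation}\label{eq:gap}
\|h\|_*^2\leqslant b\|h\|^2\quad\Longrightarrow\quad\|h\|^2\leqslant a\|h\|_\infty^2 .
\end{equation}
In words, a vector is either well aligned with some column, or expensive to express in terms of the columns.

\begin{remark}\label{rem:gap}
Let $\CK$ and $\tau\geqslant1$ verify \eqref{eq:tau}. Assume that the projection $P$ onto $\CK$ verifies $\|Pq_i\|^2\leqslant\sigma$, $i\in[N]$, with $16\sigma\tau\leqslant1$. Then $(2\tau,1/(2\sigma))$ is a gap, whatever the dimension of $\CK$. Indeed, the premise of \eqref{eq:gap} gives $\|Ph\|^2\leqslant\sigma\|h\|_*^2\leqslant\|h\|^2/2$, so that $\|h\|^2\leqslant2\dist(h,\CK)^2$. In particular, if $\lambda_{p+1}\geqslant16N\lambda_p$, then $(2N/\lambda_{p+1},1/(2\lambda_p))$ is a gap. \fin
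\end{remark}

\begin{theorem}\label{thm:main}
Let $(a_j,b_j)$, $j\in[m]$, be gaps of $Q$. Set $b_0=1$ and $a_{m+1}=\tau_0$, and assume that $\kappa_j=a_j/b_{j-1}\geqslant1$ for all $j\in[m+1]$. For $\varepsilon\in(0,1/2]$, the $m$-fold nesting of the cycle of Section~\ref{sec:cycle} reaches $D\leqslant\varepsilon D(0)$ within
\[
C_m\,\kappa_1\cdots\kappa_{m+1}\Big(\prod_{j\in[m]}\log\frac{b_j}{b_{j-1}}\Big)\log\frac1\varepsilon
\]
column calls, where $\kappa_1\cdots\kappa_{m+1}=\tau_0\prod_{j\in[m]}(a_j/b_j)$. The method is deterministic, stores $\CO(m)$ vectors, uses $\CO(mN)$ operations per column, and needs no information on $Q$ other than the numbers $a_j$ and $b_j$, $j\in[m]$.
\end{theorem}

These numbers can themselves be dispensed with, see Remark~\ref{rem:unknown}. The next theorem shows that none of the exponents of the $\kappa_j$ can be lowered by any method whose output is supported on the columns that it has read, regardless of its storage. Its proof is given in Appendix~\ref{sec:app}.

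\begin{theorem}\label{thm:opt}
Let $m\geqslant1$. For every large enough integer $k$, there exist a matrix $Q$ with $m$ gaps as in Theorem~\ref{thm:main} and a vector $c$ such that $\tau_0\leqslant k^{C_m}$, $\kappa_j\leqslant C_mk\log k$ for all $j\in[m+1]$, and every $x$ verifying $D(x)\leqslant D(0)/4$ has more than $k^{m+1}/100$ non-zero entries.
\end{theorem}

On these instances, Theorem~\ref{thm:main} gives $C_mk^{m+1}(\log k)^{2m+1}$ column calls.

\subsection{Relaxations and cycles}\label{sec:cycle}

For $t\geqslant1$, we introduce the norms $\phi_t$ and $\psi_t$ on $\CH$ defined by
\[
\phi_t(r)^2=\min_{w\in\CH}\big\{\|w\|^2+t\|r-w\|_\infty^2\big\}\quad\text{and}\quad\psi_t(u)^2=\|u\|^2+\|u\|_*^2/t ;
\]
the first one is a $K$-functional in the sense of interpolation theory. From the definitions and the Cauchy--Schwarz inequality, we have, for $t\leqslant t'$,
\begin{equation}\label{eq:phi}
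|\ip{r}{u}|\leqslant\phi_t(r)\psi_t(u),\qquad\phi_t(r)\leqslant\|r\|,\qquad\phi_{t'}(r)^2\leqslant\frac{t'}{t}\phi_t(r)^2,
\end{equation}
and also $\phi_{\tau_0}(r)^2\geqslant\min_w\{\|w\|^2+\|r-w\|^2\}=\|r\|^2/2$.

For $\beta\geqslant1$, a \emph{relaxation of type $(t,\beta)$} is a procedure which, called at any $r\in\CH$, returns a correction $u$ whose gain $\Delta$ verifies
\begin{equation}\label{eq:type}
\phi_t(r)^2\leqslant\beta\Delta\quad\text{and}\quad\psi_t(u)^2\leqslant2\Delta .
\end{equation}
Informally, one call does the work of $t$ greedy steps. The plain greedy step is a relaxation of type $(1,1)$.

Given a relaxation, an integer $n\geqslant1$ and a number $\Gamma\geqslant1$, we define the following \emph{cycle}, called at a residual $r$.
\begin{enumerate}
\item \emph{Descent on $D$.} Call the relaxation repeatedly, subtracting each correction from the residual. After the first call, and after every call whose gain is less than $\delta/2$, set $\delta$ to the gain of this call, and let the \emph{anchor} $\bar c$ be the residual at which this call was made. Then, after each call:
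\begin{itemize}
\item if the total gain is at least $\Gamma\delta$, let $V$ be the sum of all the corrections and go to Stage~3;
\item otherwise, if the gain since the anchor is at least $n\delta$, go to Stage~2.
\end{itemize}
\item \emph{Descent on $R$, restarted at the anchor.} Let $h$ be the optimal rescaling, for $\bar c$, of the sum of the corrections made since the anchor. While $\|h\|^2<\Gamma\delta$, call the relaxation at $\bar c-h$ to obtain $u$, and replace $h$ by the optimal rescaling of $h+u$ for $\bar c$. Then set $V=(r-\bar c)+\Gamma\delta\,h/\|h\|^2$.
\item Return $V/2$.
\end{enumerate}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first one restates the gap condition in terms of $\phi_a$, and the second one shows that a cycle crosses a gap at a logarithmic cost.

\begin{lemma}\label{lem:gap}
If $(a,b)$ is a gap and $\|h\|_*^2\leqslant b\|h\|^2/16$, then $\phi_a(h)\geqslant\|h\|/2$.
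\end{lemma}

\begin{proof}
Assume that $\|h\|=1$ and $\phi_a(h)<1/2$. Let $w$ attain the minimum defining $\phi_a(h)$, and set $z=h-w$. Replacing $w$ by $w-sv$ and letting $s\to0^+$, we get $\ip{w}{v}\leqslant a\|z\|_\infty\|v\|_\infty$ for all $v\in\CH$. Hence $\|w\|_*\leqslant a\|z\|_\infty<\sqrt a/2\leqslant\sqrt b/4$. As $\|w\|<1/2$, we have $\|z\|>1/2$, and so
\[
\|z\|_*\leqslant\sqrt b/2<\sqrt b\,\|z\|\quad\text{and}\quad a\|z\|_\infty^2<1/4<\|z\|^2,
\]
contradicting \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:cycle}
Consider a relaxation of type $(t,\beta)$ and a gap $(a,b)$, with $\kappa=a/t\geqslant1$. Set
\[
n=\lceil2^{20}\beta^2\kappa\rceil\quad\text{and}\quad\Gamma=2^{-10}\,b/t ;
\]
if $\Gamma<1$, let the cycle consist of a single call. Then the cycle is a relaxation of type $(b,2^{13}\beta)$, and it makes at most $C\beta^2\kappa\log(b/t)$ calls.
\end{lemma}

\begin{proof}
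For $\Gamma<1$, the result follows from \eqref{eq:phi} and $\psi_b\leqslant\psi_t$. We now assume that $\Gamma\geqslant1$.

\smallskip\noindent\emph{Stage 1.}
The variable $\delta$ is non-increasing, and at any time, all the past gains are at least $\delta/2$. Let $\ell$ be the number of calls in Stage~1. If $\ell\geqslant2$, then after $\ell-1$ calls, the total gain is less than $\Gamma$ times the current value of $\delta$. This gives $\ell-1<2\Gamma$, so that $\ell\leqslant3\Gamma$. It also shows that this value of $\delta$ exceeds $1/\Gamma$ times the first one, so that the anchor has been moved at most $\log_2\Gamma$ times. An anchor is kept for at most $2n$ calls, and therefore
\[
\ell\leqslant2n(1+\log_2\Gamma)+1 .
\]

From now on, $\delta$ and $\bar c$ denote their final values. By \eqref{eq:type},
\begin{equation}\label{eq:anchor}
\phi_t(\bar c)^2\leqslant\beta\delta .
\end{equation}
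Let $Y$ be a sum of corrections from Stage~1, and let $W_Y$ be the sum of their gains. Each of them verifies $\psi_t(u)\leqslant\sqrt{2\Delta}$ and $\delta\leqslant2\Delta$, so that
\begin{equation}\label{eq:sums}
\sqrt\delta\,\psi_t(Y)\leqslant2W_Y\quad\text{and}\quad\|Y\|_*^2\leqslant2t\ell W_Y\leqslant bW_Y/16 .
\end{equation}

\smallskip\noindent\emph{Stage 2.}
Assume that this stage is reached; then $\delta>0$. For $h$ such that $\ip{\bar c}{h}>0$, we set
\[
\rho(h)=\sqrt\delta\,\psi_t(h)/\ip{\bar c}{h},
\]
a quantity which is invariant under rescaling. Let $h^{(0)},h^{(1)},\dots$ be the iterates, and set $E_j=\|h^{(j)}\|^2$ and $\rho_j=\rho(h^{(j)})$. Let $u^{(j)}$ be the correction obtained at $\bar c-h^{(j)}$, with gain $\Delta_j$. By \eqref{eq:key}, $E_j=\ip{\bar c}{h^{(j)}}$ is the gain of $h^{(j)}$ at $\bar c$. Rescaling does not decrease the gain, so that
\[
E_0\geqslant n\delta\quad\text{and}\quad E_{j+1}\geqslant E_j+\Delta_j .
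\]
The sum $Y$ of the corrections made since the anchor verifies $\ip{\bar c}{Y}\geqslant W_Y/2$, and \eqref{eq:sums} gives $\rho_0\leqslant4$.

We prove by induction that $\rho_j\leqslant8$ for all the iterates. Assume that this holds for $j\leqslant k$, and that $E_k<\Gamma\delta$. For $j\leqslant k$, we have
\[
\|h^{(j)}\|_*^2\leqslant t\,\psi_t(h^{(j)})^2\leqslant64\,tE_j^2/\delta\leqslant64\,t\Gamma E_j=bE_j/16 .
\]
Lemma~\ref{lem:gap} and \eqref{eq:phi} give $\phi_t(h^{(j)})\geqslant\frac12\sqrt{E_j/\kappa}$, while \eqref{eq:anchor} gives $\phi_t(\bar c)\leqslant\sqrt{\beta E_j/n}\leqslant\frac14\sqrt{E_j/\kappa}$. Hence
\[
\tfrac14\sqrt{E_j/\kappa}\leqslant\phi_t(\bar c-h^{(j)})\leqslant\tfrac54\sqrt{E_j}.
\]
We also have $\Delta_j\leqslant2\ip{\bar c-h^{(j)}}{u^{(j)}}\leqslant2\phi_t(\bar c-h^{(j)})\sqrt{2\Delta_j}$. Together with \eqref{eq:type}, this yields
\begin{equation}\label{eq:growth}
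\frac1{16\beta\kappa}\leqslant s_j:=\frac{\Delta_j}{E_j}\leqslant13 .
\end{equation}
Since $1-(1+s)^{-1/2}\geqslant s/(2+2s)\geqslant s/28$ for $s\in[0,13]$, we obtain
\[
\frac{\sqrt{\Delta_j}}{E_j}=\frac{\sqrt{s_j}}{\sqrt{E_j}}\leqslant4\sqrt{\beta\kappa}\,\frac{s_j}{\sqrt{E_j}}\leqslant112\sqrt{\beta\kappa}\,\big(E_j^{-1/2}-E_{j+1}^{-1/2}\big).
\]
Setting $\xi_j=\sqrt{2\beta\delta\Delta_j}/E_j$, the sum telescopes, and $\sum_{j\leqslant k}\xi_j\leqslant160\,\beta\sqrt{\kappa/n}\leqslant1/4$. By \eqref{eq:phi}, \eqref{eq:type} and \eqref{eq:anchor},
\[
\ip{\bar c}{h^{(j)}+u^{(j)}}\geqslant(1-\xi_j)E_j\quad\text{and}\quad\sqrt\delta\,\psi_t(h^{(j)}+u^{(j)})\leqslant(\rho_j+\xi_j)E_j .
\]
By invariance under rescaling, $\rho_{j+1}\leqslant(\rho_j+\xi_j)/(1-\xi_j)$. Hence $\rho_{k+1}\leqslant(4+\frac14)/(1-\frac14)<8$, which completes the induction. In particular, \eqref{eq:growth} holds at every call, and Stage~2 makes at most $1+32\beta\kappa\log\Gamma$ calls. The bound on the total number of calls follows.

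\smallskip\noindent\emph{Stage 3.}
Let $W$ be the gain of $V$ at $r$, and let $W_0$ be that of $U=r-\bar c$. We claim that
\begin{equation}\label{eq:out}
W\geqslant\max\{W_0,\Gamma\delta\}\quad\text{and}\quad\|V\|_*^2\leqslant bW .
\end{equation}
If Stage~2 is skipped, this follows from the exit test and \eqref{eq:sums}. Otherwise, $V=U+sh$, where $h$ is the last iterate and $s=\Gamma\delta/\|h\|^2\leqslant1$. The gain of $sh$ at $\bar c$ is $(2s-s^2)\|h\|^2\geqslant\Gamma\delta$, so that $W\geqslant W_0+\Gamma\delta$. From $\rho(sh)\leqslant8$ and $\ip{\bar c}{sh}=\Gamma\delta$, we get $\|sh\|_*^2\leqslant64\,t\Gamma^2\delta=b\Gamma\delta/16$. As $\|U\|_*^2\leqslant bW_0/16$, the claim holds.

By \eqref{eq:anchor} and \eqref{eq:sums}, $\|U\|^2=W_0-2\ip{\bar c}{U}\leqslant(1+4\sqrt\beta)W_0\leqslant5\beta W$. Therefore
\[
\phi_b(r)^2\leqslant2\phi_b(\bar c)^2+2\|U\|^2\leqslant2(b/t)\beta\delta+10\beta W\leqslant2058\,\beta W .
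\]
The output $u=V/2$ has gain $\Delta=W/2+\|u\|^2$. We conclude that $\phi_b(r)^2\leqslant2^{13}\beta\Delta$ and, by \eqref{eq:out}, that $\psi_b(u)^2\leqslant\|u\|^2+W/4\leqslant2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the plain greedy step, and apply Lemma~\ref{lem:cycle} successively to the gaps $(a_1,b_1),\dots,(a_m,b_m)$. The $j$-th cycle is a relaxation of type $(b_j,2^{13j})$, and it makes at most $C_m\kappa_j\log(b_j/b_{j-1})$ calls to the previous one. By \eqref{eq:phi}, the gain of the $m$-th cycle at $r$ is at least
\[
2^{-13m}\phi_{b_m}(r)^2\geqslant2^{-13m}\phi_{\tau_0}(r)^2/\kappa_{m+1}\geqslant2^{-13m-1}\|r\|^2/\kappa_{m+1},
\]
so that it suffices to repeat this cycle $C_m\kappa_{m+1}\log(1/\varepsilon)$ times. Each level stores $\CO(1)$ vectors and spends $\CO(N)$ operations per call that it makes. Only the greedy steps read columns.
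\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:sing}
For the family \eqref{eq:family}, repeating a single cycle built on greedy steps reaches $D\leqslant\varepsilon D(0)$ within $\CO(\log(1/\gamma)\log(1/\varepsilon))$ column calls, with a constant depending on $Q_0$. The number of stored vectors is an absolute constant.
\end{corollary}

\begin{proof}
Let $p=\dim\CK$. For small $\gamma$, Remark~\ref{rem:gap} gives a gap with $a_1=2N/\lambda_{p+1}=\CO(1)$ and $b_1=1/(2\gamma)$. As $1/\gamma\leqslant\tau_0\leqslant N/\gamma$, we have $2\leqslant\kappa_2\leqslant2N$, and Theorem~\ref{thm:main} applies.
\end{proof}

In this case, Stage~1 is plain greedy CD, and Stage~2 is greedy CD with the simple rescaling of \cite{zhg}.

\begin{remark}[Other orderings]
Consider a sweep of plain steps visiting each coordinate once, in any order, with step sizes $t_j$, total correction $V$ and gain $W=\sum_jt_j^2$. Both $\|V\|_*$ and the initial value of $\|r\|_\infty$ are at most $\sum_j|t_j|\leqslant\sqrt{NW}$. Returning $V/2$ thus defines a relaxation of type $(N,2N^2)$. Lemma~\ref{lem:cycle}, applied with $a=\max\{a_1,N\}$, extends Corollary~\ref{cor:sing} to Gauss--Seidel and to randomly permuted sweeps. \fin
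\end{remark}

\begin{remark}[Unknown gaps]\label{rem:unknown}
Assume that only $m$ and a bound $\bar\tau\geqslant\max\{\tau_0,4\}$ are known. Discard the gaps of ratio less than $16$, and round the remaining $a_j$ up and $b_j$ down to powers of $2$. This changes the bound of Theorem~\ref{thm:main} by at most a factor $C_m$, and leaves at most $C_m(\log\bar\tau)^{2m}$ candidate lists of gaps. For $s=1,2,\dots$, run each candidate from the current iterate for $2^s$ column calls, and keep its last completed iterate if $D$ has decreased. This procedure obeys the bound of Theorem~\ref{thm:main} multiplied by $C_m(\log\bar\tau)^{2m}$. \fin
\end{remark}

\section{Discussion}\label{sec:disc}

The results above address both questions raised in \cite{zhg}. Besides the alignment effect identified there, rescaling acts on the lower end of the spectrum, and it does so for random as well as greedy coordinates. With a fixed origin, it brings a square-root improvement when a single eigenvalue is small, and no improvement of the worst-case order when several are. With a moving origin, the dependence on a gap becomes logarithmic, whatever the number of eigenvalues below it.

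When $N$ columns per iteration are affordable, CG retains the advantage of depending on the square roots of the condition numbers of the clusters. The interest of Theorem~\ref{thm:main} is that it does not involve $N$, and Theorem~\ref{thm:opt} shows that such square roots are then unavailable. Our constants are large, with $C_m=2^{\CO(m^2)}$ in Theorem~\ref{thm:main}, and we have not tested the methods numerically. Their behaviour in floating-point arithmetic, and the design of restart rules which detect the gaps without a search, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:opt}}\label{sec:app}

\begin{proof}
Set $N=k^{m+1}$ and $d_j=\lceil C_0k^j\log N\rceil$, $j\in[m]$, with $C_0$ a large absolute constant; we have $d_m/N\to0$ as $k\to\infty$. Draw a $d_m\times N$ matrix of independent uniform signs, and let $A_j$ consist of its first $d_j$ rows, divided by $\sqrt{d_j}$. With probability tending to $1$, the following two properties hold for all $j\in[m]$.
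\begin{enumerate}
\item[(a)] If $x$ has at most $k^j$ non-zero entries, then $\frac12\|x\|_2^2\leqslant\|A_jx\|_2^2\leqslant2\|x\|_2^2$ (restricted isometry property, see \cite[Theorem~9.2]{fr}).
\item[(b)] The smallest eigenvalue of $A_jA_j^T$ is at least $N/(4d_j)$ (see \cite[Theorem~4.6.1]{vershynin}).
\end{enumerate}
We fix such a realisation, and set $A_{m+1}=I$.

Split $x\in\BR^N$ into blocks of $k^j$ entries, by decreasing magnitude. The Euclidean norms of all the blocks but the first sum to at most $k^{-j/2}\|x\|_1$. Hence (a) gives
\[
\|A_jx\|_2\leqslant\sqrt2\big(\|x\|_2+k^{-j/2}\|x\|_1\big)\quad\text{and}\quad\|x\|_2\leqslant\sqrt2\|A_jx\|_2+3k^{-j/2}\|x\|_1,
\]
and consequently
\begin{equation}\label{eq:nsp}
\|A_lx\|_2\leqslant2\|A_jx\|_2+6k^{-j/2}\|x\|_1,\qquad 1\leqslant j<l\leqslant m+1 .
\end{equation}

Set $\zeta=N^{-3}$, let $w_1,\dots,w_{m+1}$ be the weights summing to $1$ such that $w_{j+1}=\zeta w_j$, and define
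\[
Q=\sum_{l\in[m+1]}w_lA_l^TA_l,\qquad a_j=\frac{64\,d_j}{w_j},\qquad b_j=\frac{k^j}{2^{10}w_{j+1}},\qquad j\in[m].
\]
The matrix $Q$ is positive definite with unit diagonal, and $b_j/a_j\geqslant N^2$ for large $k$.

\smallskip\noindent\emph{The pairs $(a_j,b_j)$ are gaps.}
Write $Q=Q'+Q''$, where $Q'$ gathers the terms $l\leqslant j$. The weights in $Q''$ sum to at most $2w_{j+1}$. Let $x$ be such that $x^TQx=1$ and $\|x\|_1^2\leqslant b_j$. Then $\|A_jx\|_2^2\leqslant1/w_j$, and \eqref{eq:nsp} gives
\[
x^TQ''x\leqslant2w_{j+1}\big(8/w_j+72\,b_jk^{-j}\big)=16\zeta+144\cdot2^{-10}\leqslant1/2,
\]
so that $x^TQ'x\geqslant1/2$. Let $v$ be the Euclidean projection of $x$ onto the row space of $A_j$. The row spaces being nested, $Q'v=Q'x$. By (b), $\|v\|_1^2\leqslant N\|v\|_2^2\leqslant4d_j/w_j$. The entries of $Q''$ are bounded by $2w_{j+1}$ in absolute value, so that $v^TQ''v\leqslant8\zeta d_j\leqslant1/16$. We obtain $v^TQx\geqslant\frac12-\frac14$, and hence $\|Qx\|_\infty^2\geqslant1/(16\|v\|_1^2)\geqslant1/a_j$. This proves \eqref{eq:gap}.

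\smallskip\noindent\emph{The ratios $\kappa_j$.}
We have $1\leqslant\kappa_1=a_1\leqslant128\,d_1$, and $\kappa_j=2^{16}d_j/k^{j-1}\geqslant1$ for $2\leqslant j\leqslant m$; all these numbers are at most $C_mk\log k$. Since $\lambda_1\geqslant w_{m+1}$, we have $\tau_0\leqslant N/w_{m+1}\leqslant k^{C_m}$ and $\kappa_{m+1}\leqslant2^{10}k$. To see that $\kappa_{m+1}\geqslant1$, take $h\neq0$ in the kernel of $A_m$. Then $Qh=w_{m+1}h$, and $\|h\|^2/\|h\|_\infty^2\geqslant1/w_{m+1}>a_m$. By \eqref{eq:gap}, we get $b_m<\|h\|_*^2/\|h\|^2\leqslant\tau_0$.

\smallskip\noindent\emph{The vector $c$.}
Let $c$ be a standard Gaussian vector of the $N$-dimensional space $\CH$, and set $s=\lfloor N/100\rfloor$. If $P$ is the projection onto the span of $s$ columns, then $\mathbb{E}\exp(\|Pc\|^2/4)=2^{s/2}$, so that $\|Pc\|^2\geqslant N/2$ with probability at most $2^{N/200}e^{-N/8}$. There are at most $(100e)^{N/100}\leqslant e^{0.06N}$ such projections. With probability tending to $1$, we thus have $\|c\|^2\geqslant2N/3$ and $\|Pc\|^2<N/2\leqslant\frac34\|c\|^2$ for all of them. For such a vector $c$, every $x$ with at most $s$ non-zero entries verifies $D(x)>D(0)/4$.
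\end{proof}

\end{document}
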